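# Convex Synthesis of Near-Optimal Stochastic Control Lyapunov Functions without Linear Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Horowitz, and Burdick compute stochastic control Lyapunov functions by sum of squares programming when noise and control satisfy a matching identity. Their cost bound contains an error that is not shown to tend to zero. This paper removes the identity and gives a convergent hierarchy. The plant is a polynomial control-affine system on a compact semialgebraic domain satisfying a constraint qualification. Its noise vanishes at an interior equilibrium, its linearization is mean-square stabilizable, and the state cost dominates a positive definite quadratic. Deterministic and open-loop unstable plants are allowed. The controller adds an internally generated random dither to the measured state. Every feasible point of a single semidefinite program then gives a smooth Lyapunov function and a stabilizing controller whose expected cost is at most $1+\epsilon$ times the optimum from every initial state. If the value function is a continuous viscosity solution, the program is feasible for every $\epsilon>0$ at sufficiently high degree. If it is also Hölder continuous, a degree polynomial in $1/\epsilon$ suffices. Without continuity, feasibility of the Lyapunov constraints is characterized exactly. An example shows that deterministic Lipschitz controllers cannot give the same guarantee.

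## 1. Introduction

A Lyapunov function certifies that a closed loop is stable. For polynomial dynamics, sum of squares (SOS) programming makes the search for one a convex problem [21]. Design is harder than analysis, because the Lyapunov inequality then multiplies an unknown feedback by an unknown gradient.

Leong, Horowitz, and Burdick [18] avoid this product for *linearly solvable* systems. These satisfy $\lambda GR^{-1}G^\top=BB^\top$ for some $\lambda>0$, where $G$, $B$, and $R$ are the input matrix, noise matrix, and control penalty. The substitution $V=-\lambda\log\Psi$ then linearizes the Hamilton–Jacobi–Bellman (HJB) equation [7, 11, 26]. Their main result is that an SOS program yields a stochastic control Lyapunov function (SCLF) $V_u$ and a controller whose cost $J$ satisfies
$$J\le V_u\le V^*-\lambda\log\big(1-\min\{1,\varepsilon_d\,e^{\|V^*\|_\infty/\lambda}\}\big).$$
Here $V^*$ is the value function and $\varepsilon_d$ is the gap computed at degree $d$. The gap is nonincreasing, but neither feasibility nor convergence is established. Moreover, under the standing assumptions below, that program can be feasible only when the uncontrolled linearization is already mean-square stable (Proposition 6.2). Its extension to deterministic plants needs an additional sign condition on the Hessian of $V_u$.

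Other convex methods need no matching identity but certify less. The moment-SOS hierarchy [17] bounds $V^*$ from below. Rates were obtained in [14] and improved in [23], where they are polynomial, under additional assumptions, for deterministic control and for exit problems of uncontrolled elliptic diffusions. Jones and Peet [10] prove $L^1$ convergence of lower bounds, while their performance estimate requires a small $W^{1,\infty}$ error. Density methods give stability from almost every initial state [22, 27]. For discounted deterministic problems they also give controllers that are asymptotically optimal in $L^1$, provided suitable near-optimal Lipschitz feedbacks exist [13]. The upper bounds of [9, 28] start from a given stabilizing controller.

This paper gives one hierarchy that certifies stability and pointwise near-optimality, with no relation between noise and control and no ellipticity. We assume polynomial data, noise vanishing at an interior equilibrium, and Assumption 2.1 (a regular domain, a quadratic lower bound on the state cost, and a stabilizable linearization). The results are as follows.

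1. Every feasible point of the semidefinite program (SDP) (3.5) gives a smooth SCLF, a stabilizing controller, and a polynomial $V_l$ such that, on the whole domain,
$$V_l\le V^*\le J\le V_u\le(1+\epsilon)V_l$$
(Theorems 4.1 and 4.2).
2. If $V^*$ is a continuous viscosity solution, as is also assumed in [18], the program becomes feasible for every $\epsilon>0$. If $V^*$ is also Hölder continuous, the required degree is polynomial in $1/\epsilon$ (Theorem 4.9).
3. With no regularity assumption on $V^*$, the Lyapunov constraints are feasible if and only if the value function for exit from the closed domain is bounded (Theorem 5.1).

We know of no earlier convex hierarchy with the first two properties for this class of systems. The price is a dynamic, randomized controller: it simulates a dither $\xi_t$ and evaluates $\Psi$ at $x_t+\xi_t$. The dither supplies the diffusion that the logarithmic transformation needs, without entering the plant as noise. Proposition 6.1 shows that deterministic Lipschitz controllers cannot replace it.

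Several ingredients come from earlier work. Letting a controller simulate a nearby model is the idea of control with a guide [15], and stochastic guides are used in [2]. Nishimura et al. [20] stabilize deterministic systems by injecting white noise into the input, which would have infinite cost here. The quadratic term left by the logarithmic transformation when matching fails is known; see, for example, [25]. The convergence proofs use inf-convolution [5], an inward shift as in [24], mollification of convex inequalities as in [16], Perron's method [8], and the effective Positivstellensatz of [4].

Section 2 sets up the problem and collects the tools. Section 3 derives the SDP, and Section 4 analyzes it. Section 5 treats discontinuous value functions. Section 6 gives examples, and Section 7 concludes.

## 2. Background

### 2.1. Notation

The closed unit ball of $\mathbb R^n$ is $\mathbb B$, the interior of $\Omega$ is $\Omega^\circ$, and matrices carry the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line.

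A function is *twice differentiable* at a point if it has a second-order Taylor expansion there. A semiconvex function $h$ is twice differentiable almost everywhere, and the singular part of its distributional Hessian is positive semidefinite [6, Ch. 6]. Hence, for a mollifier $\rho\ge0$,
$$\nabla^2(h*\rho)\succeq(\nabla^2h)*\rho, \tag{2.1}$$
where the right side uses the pointwise Hessian.

### 2.2. The HJB Equation

Consider
$$dx_t=(f(x_t)+G(x_t)u_t)\,dt+B(x_t)\,d\omega_t, \tag{2.2}$$
where $\omega$ is a standard Brownian motion, $f,G,B$ are polynomial, $f(0)=0$, and $B(0)=0$. Both $B\equiv0$ and $G(0)\ne0$ are allowed. The domain $\Omega=\{x: g_i(x)\ge0\ \forall i\}$ is given by finitely many polynomials with $g_i(0)>0$. It is compact, and after scaling $\Omega\subset\mathbb B$.

Controls are progressively measurable and almost surely locally square integrable, in any filtration for which $\omega$ is a Brownian motion. With $T$ the hitting time of $\partial\Omega$, let
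$$J(x_0,u)=\mathbb E\Big[\int_0^T\ell(x_t,u_t)\,dt+\phi(x_T)1_{T<\infty}\Big],\qquad \ell(x,u)=q(x)+\tfrac12u^\top Ru,$$
and $V^*(x_0)=\inf_uJ(x_0,u)$. Here $R\succ0$, and $q,\phi$ are polynomials with $q(0)=0$ and $\phi>0$ on $\partial\Omega$. Stopping at the origin, as in [18], gives the same value, since resting there is free.

Let $A_0$ be the Jacobian of $f$ at $0$, and let $A_i$, $i\ge1$, be that of the $i$th column of $B$. The following assumption holds throughout.

**Assumption 2.1.**

1. At each $x\in\Omega$ some vector $v$ satisfies $\nabla g_i(x)^\top v>0$ for all $i$ with $g_i(x)=0$.
2. $q(x)\ge c|x|^2$ on $\Omega$.
3. The system $dx=(A_0x+G(0)u)dt+\sum_{i\ge1}A_ix\,d\omega^i$ is mean-square stabilizable by linear feedback.

Part 1 implies $\partial\Omega=\{x\in\Omega:\prod_ig_i(x)=0\}$. Put $M=GR^{-1}G^\top$, $\Sigma=BB^\top$, and
$$H(x,p,X)=q+f^\top p-\tfrac12p^\top Mp+\tfrac12\operatorname{Tr}(\Sigma X),\qquad H[V]=H(x,\nabla V,\nabla^2V).$$
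The HJB equation is $H[V]=0$. A viscosity *supersolution* satisfies $H\le0$ on its second-order subjets, and a *subsolution* satisfies $H\ge0$ on its superjets [5]. The next assumption is used only where stated.

**Assumption 2.2.** $V^*$ is finite and continuous on $\Omega$, and is a viscosity solution in $\Omega^\circ\setminus\{0\}$.

Since $Q=\nabla^2q(0)\succ0$, Assumption 2.1(3) implies that the Riccati equation
$$Q+A_0^\top P+PA_0+\sum_{i\ge1}A_i^\top PA_i-PM(0)P=0$$
has a solution $P\succ0$, which is computable by an SDP [1]. Define
$$V_0=\tfrac12x^\top Px,\qquad f_0=f-MPx,\qquad q_0=H[V_0].$$
The Riccati equation says that $q_0=O(|x|^3)$. Expanding $H$ gives
$$H(x,Px+p,P+X)=q_0+f_0^\top p-\tfrac12p^\top Mp+\tfrac12\operatorname{Tr}(\Sigma X). \tag{2.3}$$

### 2.3. Stochastic Control Lyapunov Functions

The controller will have a state $\xi\in\mathbb B$. Write $\zeta=(x,\xi)$ and $\mathcal X=\Omega\times\mathbb B$.

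**Definition 2.3.** An SCLF is a positive definite function $\mathcal V\in C^2(\mathcal X)$ such that, for some feedback $u(\zeta)$, the closed-loop generator $L$ satisfies $L(\mathcal V)<0$ on $\mathcal X\setminus\{0\}$.

As in [12], the origin is *asymptotically stable in probability* if, for every neighborhood of it, the probability that $\zeta_t$ stays in that neighborhood and converges to $0$ tends to one as $\zeta_0\to0$.

### 2.4. Sum of Squares Programming

Let $S\subset\mathbb R^D$ be one of $\Omega$, $\partial\Omega$, $\mathcal X$, or $\partial\Omega\times\mathbb B$, with variable $z$. Its generators $h_j$ are the $g_i$ and the redundant polynomial $2-|z|^2$, together with $-\prod_i g_i$ for $\partial\Omega$ and $1-|\xi|^2$ for $\mathbb B$.

Let $\mathcal Q_d(S)$ be the set of sums $s_0+\sum_js_jh_j$ in which each $s_j$ is SOS and each term has degree at most $d$. The $s_j$ may also depend on unconstrained auxiliary variables. Membership in $\mathcal Q_d(S)$ is an SDP constraint and implies nonnegativity on $S$. Let $\|p\|$ be the maximum of $|p|$ on $[-\sqrt2,\sqrt2]^D$.

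**Theorem 2.4** ([4, Thm. 1.7]). There is a $\gamma_0$, depending only on the generators, such that every polynomial with $p\ge\mu>0$ on $S$ lies in $\mathcal Q_d(S)$ for $d\ge(2+\deg p+\|p\|/\mu)^{\gamma_0}$.

This is the cited bound after rescaling, with a dummy variable added if $D=1$. Lyapunov inequalities vanish at the equilibrium, so a variant is needed. Qualitative results of this kind are known [19].

**Lemma 2.5.** Let $S$ be $\Omega$ or $\mathcal X$. With a larger $\gamma_0$, the conclusion of Theorem 2.4 also holds if $p(0)=0$ and $p\ge\mu|z|^2$ on $S$.

*Proof.* The origin is an interior minimizer, so $p=p_2+\sum_{i,j}z_iz_jr_{ij}$, where $p_2-\mu|z|^2$ is a positive semidefinite quadratic form. By Taylor's formula and Markov's inequality, the polynomials $r_{ij}$ can be chosen with $|r_{ij}|\le C(\deg p)^6\|p\|\,|z|$ on the cube.

Put $w=(1-|z|^2/(2D))^{2l}$ and write $1-w=|z|^2w_1$. On the cube, $0\le w_1\le l$ and $|z|w\le Cl^{-1/2}$. Thus $|wr_{ij}|\le\mu/(2D)$ for some $l$ polynomial in $\deg p$ and $\|p\|/\mu$. Now
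$$p=w\,(p_2-\mu|z|^2)+\frac14\sum_{i,j,\pm}(z_i\pm z_j)^2\Big[\frac{\mu w+w_1p}{D}\pm wr_{ij}\Big].$$
The first term is SOS. Since $\mu w+w_1p\ge\mu$ on $S$, each bracket is at least $\mu/(2D)$ there. Apply Theorem 2.4 to the brackets. ∎

**Theorem 2.6** ([3]). For $h\in C^3([-4,4]^n)$ and $d\ge3$, some polynomial of degree at most $d$ is within $C\|h\|_{C^3}/d$ of $h$ in $C^2([-3,3]^n)$, where $C$ depends only on $n$.

After an affine correction, the polynomial also has the same value and gradient as $h$ at $0$.

## 3. SOS Relaxation of the HJB Inequalities

### 3.1. Relaxation by Dither

Let $\kappa\ge\max\{2,\max_{\partial\Omega}\phi\}$ be a power of two, and set
$$\lambda=\kappa^{-3},\qquad N=\kappa^4=2^k,\qquad \sigma(\zeta)=(1-|\xi|^2)\big(1-(1-|x|^2/n)^\kappa\big),\qquad\chi=\sigma^2.$$
Thus $\lambda$ is now a design parameter. On $\mathcal X$,
$$0\le\chi\le\min\{1,\kappa|x|^2\},\qquad1-\chi\le2|\xi|^2+\frac{2n}{\kappa|x|^2}. \tag{3.1}$$
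The controller generates a Brownian motion $\beta$, independent of $\omega$, and integrates
$$d\xi_t=-\xi_t\,dt+\sqrt\lambda\,\sigma(\zeta_t)\,G(x_t)R^{-1/2}\,d\beta_t. \tag{3.2}$$
We look for an SCLF and a feedback of the form
$$\mathcal V(\zeta)=V_0(x)+\kappa|\xi|^2+Z(x+\xi),\qquad u(\zeta)=-R^{-1}G(x)^\top\nabla_x\mathcal V(\zeta). \tag{3.3}$$

From here on, plant coefficients are evaluated at $x$, while $Z$, $\Psi$, and their derivatives are evaluated at $x+\xi$ unless another argument is shown. Put $q_\kappa=q_0-\kappa|\xi|^2+\kappa\lambda\chi\operatorname{Tr}M$ and
$$F(\zeta,p,X)=q_\kappa+(f_0-\xi)^\top p-\tfrac\chi2p^\top Mp+\tfrac12\operatorname{Tr}\big((\Sigma+\lambda\chi M)X\big),$$
$$\mathcal A\Psi=(f_0-\xi)^\top\nabla\Psi+\tfrac12\operatorname{Tr}\big((\Sigma+\lambda\chi M)\nabla^2\Psi\big)-q_\kappa\Psi/\lambda.$$
Write $F[Z]=F(\zeta,\nabla Z,\nabla^2Z)$.

**Proposition 3.1.** Under (3.2) and (3.3), $L(\mathcal V)+\ell+\kappa|\xi|^2\le F[Z]$ on $\mathcal X$. If $Z=-\lambda\log\Psi$, then
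$$-\frac\Psi\lambda F[Z]=\mathcal A\Psi-\frac{|B^\top\nabla\Psi|^2}{2\Psi}. \tag{3.4}$$

*Proof.* The process $x+\xi$ has drift $f+Gu-\xi$ and covariance $\Sigma+\lambda\chi M$. Also $L(|\xi|^2)=-2|\xi|^2+\lambda\chi\operatorname{Tr}M$. Substituting the feedback and using (2.3) gives
$$L(\mathcal V)+\ell+\kappa|\xi|^2=F[Z]-\tfrac{1-\chi}2\nabla Z^\top M\nabla Z.$$
For (3.4), substitute $\nabla Z=-\lambda\nabla\Psi/\Psi$ and $\nabla^2Z=-\lambda\nabla^2\Psi/\Psi+\lambda\nabla\Psi\nabla\Psi^\top/\Psi^2$. The two terms containing $\nabla\Psi^\top M\nabla\Psi$ cancel. ∎

The right side of (3.4) is concave in $(\Psi,\nabla\Psi,\nabla^2\Psi)$ for $\Psi>0$. Hence $F[Z]\le0$ is a convex constraint on $\Psi$ for every plant, and a linear one for deterministic plants.

### 3.2. SOS Program

Fix $\epsilon\in(0,1]$, $\kappa$, and $d$. The unknowns are polynomials $V_l,\psi_0,\dots,\psi_k$ in $n$ variables, of degree at most $d$. Set
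$$\Psi=\psi_k,\qquad b=1+|\xi|^2+\frac{V_0-\phi}\kappa,\qquad\tau=\frac{V_0-(1+\epsilon)V_l}\kappa .$$
With auxiliary variables $t,v,u$, the constraints are
$$\begin{gathered}\Psi(0)=1,\qquad \psi_j+2t\psi_{j-1}+t^2\ \text{ is SOS}\quad(1\le j\le k),\\ \psi_0(x+\xi)-\tfrac12\in\mathcal Q_d(\mathcal X),\qquad 2-\psi_0(x+\xi)\in\mathcal Q_d(\mathcal X),\end{gathered}\tag{3.5a}$$
$$\mathcal A\Psi+v^\top B^\top\nabla\Psi+\tfrac12|v|^2\Psi\in\mathcal Q_d(\mathcal X),\tag{3.5b}$$
$$b^N-\Psi\in\mathcal Q_d(\partial\Omega\times\mathbb B),\tag{3.5c}$$
$$\begin{gathered}\ell+(f+Gu)^\top\nabla V_l+\tfrac12\operatorname{Tr}(\Sigma\nabla^2V_l)\in\mathcal Q_d(\Omega),\\ \phi-V_l\in\mathcal Q_d(\partial\Omega),\qquad V_l(0)=0,\end{gathered}\tag{3.5d}$$
$$\psi_0(x)-1-\tau+2t\tau+t^2\in\mathcal Q_d(\Omega).\tag{3.5e}$$

Every expression is affine in the unknowns, so (3.5) is an SDP feasibility problem. We call (3.5a)–(3.5c) the *Lyapunov constraints*. Constraint (3.5d) is the usual lower bound [17], and (3.5e) ties the two bounds together.

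### 3.3. Controller Synthesis

Taking $t=-\psi_{j-1}$ in (3.5a) gives $\psi_j\ge\psi_{j-1}^2$, so $\Psi\ge\psi_0^N>0$ on $\Omega+\mathbb B$. We may therefore put $Z=-\lambda\log\Psi$ in (3.3). The controller is (3.2), started at $\xi_0=0$, with the rational feedback
$$u^\Psi=-R^{-1}G(x)^\top\Big(Px-\lambda\frac{\nabla\Psi(x+\xi)}{\Psi(x+\xi)}\Big).$$
It is smooth on a compact neighborhood of $\mathcal X$ and is switched off if the state leaves that neighborhood. Its cost certificate is
$$V_u(x)=\mathcal V(x,0)=V_0(x)-\lambda\log\Psi(x).$$
To run the hierarchy, one increases $d$ and tries the at most $\log_2d$ admissible values $\kappa\le d$. No initial controller for the nonlinear plant is needed.

## 4. Analysis

We first establish what a feasible point certifies. We then construct feasible points from viscosity solutions.

### 4.1. Feasible Points Are SCLFs

**Theorem 4.1.** If the Lyapunov constraints hold, then $\mathcal V$ is an SCLF, with
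$$L(\mathcal V)\le-\ell-\kappa|\xi|^2\ \text{ on }\mathcal X,\qquad\mathcal V\ge\phi\ \text{ on }\partial\Omega\times\mathbb B. \tag{4.1}$$
The origin is asymptotically stable in probability, and $\zeta_t\to0$ almost surely on $\{T=\infty\}$.

*Proof.* The process $m=1-|\xi|^2$ satisfies $dm=2|\xi|^2dt+m\,d\mathcal N$ for a continuous semimartingale $\mathcal N$. By variation of constants, $m\ge0$, so $\xi$ stays in $\mathbb B$.

Minimizing (3.5b) over $v$ shows that the right side of (3.4) is nonnegative. This proves the first inequality. On $\partial\Omega\times\mathbb B$ we have $0\le b\le e^{b-1}$. Thus (3.5c) gives $\lambda\log\Psi\le\kappa(b-1)$, which is the second inequality.

Itô's formula now yields
$$\mathbb E\Big[\mathcal V(\zeta_{t\wedge T})+\int_0^{t\wedge T}(\ell+\kappa|\xi|^2)\,dt'\Big]\le\mathcal V(\zeta_0). \tag{4.2}$$
Consequently no nonzero point of $\Omega^\circ\times\mathbb B$ minimizes $\mathcal V$ over $\mathcal X$. Neither does a point of $\partial\Omega\times\mathbb B$, where $\mathcal V>0=\mathcal V(0)$. So the origin is the unique minimizer, $\mathcal V$ is positive definite, and $u^\Psi(0)=0$.

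The process $\mathcal V(\zeta_{t\wedge T})$ is a nonnegative supermartingale. It converges, and it reaches a level $r>0$ with probability at most $\mathcal V(\zeta_0)/r$. On $\{T=\infty\}$, (4.2) gives $\int_0^\infty|\zeta_t|^2dt<\infty$, so the limit is zero. The stability claims follow. ∎

### 4.2. Bound on the Trajectory Cost

**Theorem 4.2.** The Lyapunov constraints imply
$$J(x_0,u^\Psi)+\kappa\,\mathbb E\int_0^T|\xi_t|^2dt\le V_u(x_0)\qquad(x_0\in\Omega).$$
If all of (3.5) holds, then on $\Omega$
$$V_l\le V^*\le J(\cdot,u^\Psi)\le V_u\le(1+\epsilon)V_l\le(1+\epsilon)V^*.$$

*Proof.* In (4.2), use $\mathcal V(\zeta_{t\wedge T})\ge\phi(x_T)1_{T\le t}$ and let $t\to\infty$. This proves the first claim.

For any control of finite cost, (3.5d) and Itô's formula give
$$V_l(x_0)\le J(x_0,u)+C\,\mathbb E[|x_t|1_{t<T}].$$
The last term tends to zero along a sequence of times, because $\mathbb E[q(x_t)1_{t<T}]$ is integrable in $t$. Hence $V_l\le V^*$.

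Constraint (3.5e) gives $\psi_0\ge1+\tau+\tau^2$. Since $\psi_0\le2$, we have $\tau\le1$, and therefore $\psi_0\ge e^\tau$. Thus $\lambda\log\Psi(x)\ge\kappa\tau$, which says that $V_u\le(1+\epsilon)V_l$. ∎

### 4.3. Properties of Viscosity Supersolutions

Call $W\in C(\Omega)$ an *upper function* if it is a viscosity supersolution in $\Omega^\circ\setminus\{0\}$, $W\ge\phi$ on $\partial\Omega$, and $W(0)\ge0$. Under Assumption 2.2, $V^*$ is an upper function.

Every upper function is positive off the origin. Otherwise it would have a minimum at an interior point $x\ne0$, and the subjet $(0,0)$ would give $q(x)\le0$.

The first lemma controls the behavior near the origin. Let $\mathcal L_0=f_0^\top\nabla+\frac12\operatorname{Tr}(\Sigma\nabla^2)$.

**Lemma 4.3.** There are $a\in(0,\frac14]$ and $t_0\in(0,\frac12]$, depending only on the problem data, such that $E=\{V_0\le t_0\}$ and $E'=\{V_0\le2t_0\}$ lie in $\Omega^\circ$ and the following hold.

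1. For $A\ge1$ and $\theta\ge0$, on $E'$,
$$q_0+\mathcal L_0(\theta V_0+AV_0^{1+a})\le-c\theta|x|^2-c|x|^{2+2a}.$$
In particular, $\overline U_A=V_0+AV_0^{1+a}$ satisfies $H[\overline U_A]<0$ on $E'\setminus\{0\}$.
2. There is an even function $\underline U$ with $2a$-Hölder Hessian such that $H[\underline U]>0$ on $E'\setminus\{0\}$, $\underline U<0$ on $\partial E$, and $|\underline U-V_0|\le C|x|^{2+2a}$.
3. Every upper function satisfies $W\ge\underline U$ on $E$ and $W\ge c|x|^2$ on $\Omega$. Under Assumption 2.2, $V^*\le\overline U_A$ on $E$ for large $A$.

*Proof.* Near $0$ we have $\mathcal L_0V_0=q_0-q-\frac12x^\top PMPx\le-c|x|^2$. Also $|B^\top Px|^2/V_0\le C|x|^2$, and
$$\mathcal L_0V_0^{1+a}=(1+a)V_0^a\big(\mathcal L_0V_0+\tfrac a2|B^\top Px|^2/V_0\big).$$
Since $q_0=O(|x|^3)$, part 1 follows by taking first $a$ and then $t_0$ small, and using (2.3).

For part 2, let $A'\ge1$ and define
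$$\pi(t)=(1+a)\frac{A't^a}{1+A't^a},\qquad h(t)=t-\int_0^t\pi,\qquad\underline U=h(V_0).$$
Then $-a\le h'\le1$, $th''\ge-a\pi$, and $\pi(t)\ge t^a/2$ for $t\le1$. Direct calculation gives
$$H[\underline U]=\pi\big(q+\tfrac12h'\,x^\top PMPx\big)+h'q_0+\tfrac12h''|B^\top Px|^2\ge\pi\,(q-Ca|x|^2)-C|x|^3.$$
For small $a$ and $t_0$, this is positive on $E'\setminus\{0\}$ for every $A'\ge1$. As $A'\to\infty$, $h(t_0)\to-at_0$, so fix $A'$ with $h(t_0)<0$. The derivatives of $\underline U-V_0$ of order $j\le3$ are $O(|x|^{2+2a-j})$, which gives the stated regularity.

For part 3, a negative minimum of $W-\underline U$ on $E$ would be attained in $E^\circ\setminus\{0\}$ and would give $H[\underline U]\le0$ there. Hence $W\ge\underline U$. Together with positivity off the origin, this gives $W\ge c|x|^2$. Finally, choose $A$ with $\overline U_A\ge V^*$ on $\partial E$, and argue in the same way at a positive maximum of $V^*-\overline U_A$. ∎

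The next lemma is a standard property of inf-convolutions, in the form needed here.

**Lemma 4.4.** Let $W$ be bounded and lower semicontinuous on $\Omega$, and put $\widehat W(y)=\min_{z\in\Omega}\{W(z)+K|y-z|^2\}$. Suppose $\widehat W$ is twice differentiable at $y$ with derivatives $(p,X)$, and let $z$ be a minimizer. Then $p=2K(y-z)$, and $W$ has a subjet $(p,X')$ at $z$, relative to $\Omega$, such that
$$\operatorname{Tr}(B_1^\top XB_1)\le\operatorname{Tr}(B_2^\top X'B_2)+4K|B_1-B_2|^2$$
for all matrices $B_1,B_2$ of equal size with $n$ rows.

*Proof.* The function $W(z)+K|\cdot-z|^2$ touches $\widehat W$ from above at $y$. This gives the formula for $p$ and $X\preceq2KI$. Define
$$v^\top X'v=\max_w\{w^\top Xw-4K|w-v|^2\}.$$
The maximizer $w$ is linear in $v$. With this $w$,
$$W(z+v)\ge\widehat W(y+w)-K|y+w-z-v|^2\ge W(z)+p^\top v+\tfrac12v^\top X'v+o(|v|^2).$$
For the trace inequality, apply the definition of $X'$ column by column. ∎

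Now fix an upper function $W$ and a concave modulus of continuity $\varpi$ for it, with $\varpi(t)\ge t$. For small $\theta>0$, choose the remaining parameters by
$$\eta=\theta^{1+1/a},\qquad\varpi(\delta)=\eta^4,\qquad K=\eta^4/\delta^2,\qquad\kappa\ge\delta^{-7},\qquad s=\kappa^{-1/a}. \tag{4.3}$$
Then
$$\eta\le\theta^5,\qquad s\le\kappa^{-4}\le\delta\le\eta^4,\qquad1\le K\le\delta^{-2}\le\kappa^{2/7}.$$
For the rest of this section, constants may depend on the data and on $W$, but not on $\theta$ or $\kappa$. All claims are for sufficiently small $\theta$.

By Assumption 2.1(1) and a partition of unity, there is a smooth compactly supported vector field $\nu$ with $\nabla g_i^\top\nu>4|\nabla g_i|$ on $\Omega\cap\{g_i=0\}$. The map $\Phi(y)=y+\delta\nu(y)$ is a diffeomorphism of $\mathbb R^n$. A first-order expansion of the $g_i$ shows that
$$\Phi(y)+\delta\mathbb B\subset\Omega^\circ\quad\text{whenever }\operatorname{dist}(y,\Omega)\le2\delta. \tag{4.4}$$
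Define
$$W_\delta(y)=\min_{z\in\Omega}\{W(z)+K|\Phi(y)-z|^2\},\qquad W^\delta(y)=\max_{z\in\Omega}\{W(z)-K|\Phi(y)-z|^2\}.$$
On $[-5,5]^n$, the first is nonnegative and semiconcave, and the second is semiconvex. Their sup norms, Lipschitz constants, and semiconcavity or semiconvexity constants are at most $CK$.

**Lemma 4.5.** Let $x\in\Omega$ and $|y-x|\le2\delta$. Then $W_\delta(y)$ and $W^\delta(y)$ are within $C\eta^4$ of $W(x)$. If also $|x|\ge\eta/2$ and $W_\delta$ is twice differentiable at $y$, then $\delta|\nabla W_\delta(y)|\le C\eta^4$ and
$$H\big(x,(1+\theta)\nabla W_\delta(y),(1+\theta)\nabla^2W_\delta(y)\big)\le-\eta^3.$$
If $W$ is also a subsolution, then, under the same conditions with $W^\delta$ in place of $W_\delta$,
$$H\big(x,(1-\theta)\nabla W^\delta(y),(1-\theta)\nabla^2W^\delta(y)\big)\ge\eta^3.$$

*Proof.* Let $z$ be a minimizer and $t=|\Phi(y)-z|$. Comparison with the point $\Phi(y)\in\Omega$ gives $Kt^2\le\varpi(t)$. For $t\ge\delta$, concavity gives $\varpi(t)\le K\delta t$, so $t\le\delta$. Thus $|z-x|\le C\delta$, and the estimate on values follows. By (4.4), $z\in\Omega^\circ$, and $z\ne0$ if $|x|\ge\eta/2$.

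Apply Lemma 4.4 at $\Phi(y)$. It gives $\delta|p|\le2\eta^4$ and $H(z,p,X')\le0$. Let $\Gamma=I+O(\delta)$ be the Jacobian of $\Phi$ at $y$. Then
$$\nabla W_\delta=\Gamma^\top p,\qquad\nabla^2W_\delta=\Gamma^\top X\Gamma+O(\eta^4).$$
The products $\Gamma f(x)$, $\Gamma G(x)$, $\Gamma B(x)$ differ from $f(z)$, $G(z)$, $B(z)$ by $O(\delta)$. Therefore
$$\begin{aligned}f(x)^\top\nabla W_\delta&\le f(z)^\top p+C\eta^4,\\ \operatorname{Tr}(\Sigma(x)\nabla^2W_\delta)&\le\operatorname{Tr}(\Sigma(z)X')+C\eta^4,\\ p^\top M(z)p&\le(1+\theta)\nabla W_\delta^\top M(x)\nabla W_\delta+C\eta^8/\theta.\end{aligned}$$
The Hamiltonian in the statement is consequently at most
$$q(x)+(1+\theta)\big(H(z,p,X')-q(z)+C\eta^4\big)\le-\theta q(x)+C\eta^4\le-\eta^3.$$

For $W^\delta$, apply Lemma 4.4 to $-W$. The first two comparisons reverse, with errors $-C\eta^4$. The third is replaced by
$$(1-\theta)(\nabla W^\delta)^\top M(x)\nabla W^\delta\le p^\top M(z)p+C\eta^8/\theta.$$
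The resulting lower bound is $\theta q(x)-C\eta^4\ge\eta^3$. ∎

### 4.4. Smooth Approximate Value Functions

We will use a perturbation estimate. Suppose $Z,Z'$ are $C^2$ on a ball centered at $0$ that contains $x+\xi$, and their gradients vanish at $0$. If $|\nabla^2Z-\nabla^2Z'|\le\mu\le1$ on that ball, then
$$|F[Z]-F[Z']|\le C\mu\,(1+\|\nabla^2Z\|_\infty)\,|\zeta|^2. \tag{4.5}$$
This follows from $|f_0-\xi|\le C|\zeta|$ and $|\Sigma+\lambda\chi M|\le C|x|^2$. The same estimate holds for $H$, with $x$ in place of $\zeta$.

**Proposition 4.6.** There is a smooth $Z$ on $[-4,4]^n$ with $Z(0)=0$, $\nabla Z(0)=0$, $|Z|\le\kappa^{1/3}$, and $\|Z\|_{C^3}\le\kappa^{4/a}$, such that
$$\begin{aligned}F[Z]&\le-|\zeta|^2/\kappa&&\text{on }\mathcal X,\\ V_0(x)+\kappa|\xi|^2+Z(x+\xi)&\ge\phi(x)+\kappa^{-1/4}&&\text{on }\partial\Omega\times\mathbb B,\\ V_0(x)+Z(x)&\le(1+C\theta)W(x)&&\text{on }\Omega.\end{aligned}$$

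*Proof. Step 1: a semiconcave candidate.* Choose $A\ge1$ with $At_0^{1+a}\ge2\max W+2$, and put
$$Z_1=\theta V_0+AV_0^{1+a},\qquad Z_2=(1+\theta)W_\delta+\eta-V_0.$$
Let $\widehat Z=\min\{Z_1,Z_2\}$ on $E$ and $\widehat Z=Z_2$ elsewhere. Since $Z_2<Z_1$ on $\partial E$, the function $\widehat Z$ is semiconcave. On $[-5,5]^n$ its sup norm, Lipschitz constant, and semiconcavity constant are at most $CK$, and $\widehat Z\ge-C$. For $|y|\le3\eta$ we have $V_0+Z_1\le C\eta^2<\eta\le V_0+Z_2$, so $\widehat Z=Z_1$ there.

*Step 2: the inequality almost everywhere.* We claim that for $\zeta\in\mathcal X$ with $|\zeta|\ge\eta$,
$$F(\zeta,\nabla\widehat Z(y),\nabla^2\widehat Z(y))\le-\eta^4\quad\text{for a.e. }y\text{ with }|y-x-\xi|\le s. \tag{4.6}$$
At almost every $y$, the gradient of $\widehat Z$ equals that of an active branch, and its Hessian is no larger. Since $F$ is monotone in the Hessian, it suffices to check the derivatives $(p,X)$ of the active branch.

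If $|\xi|\ge\delta$, then $F\le CK-\kappa\delta^2\le-1$. For the other cases, note that $X\preceq CKI$, (3.1), and Young's inequality give
$$F\le q_0+f_0^\top p-\tfrac\chi2p^\top Mp+\tfrac12\operatorname{Tr}(\Sigma X)-\tfrac\kappa2|\xi|^2+C\,\frac{|x|^2+|p|^2}\kappa. \tag{4.7}$$

The Hessian of $Z_1$ is bounded on $E'$, and its third derivatives are $O(1/|x|)$. Hence $|x|\,|\nabla^2Z_1(y)-\nabla^2Z_1(x)|\le C|y-x|$. For $x,y\in E'$ and any $\xi\in\mathbb B$, Lemma 4.3(1) and (4.7) give
$$\begin{aligned}F(\zeta,\nabla Z_1(y),\nabla^2Z_1(y))&\le-c\theta|x|^2+C|x||y-x|-\tfrac\kappa2|\xi|^2+C\,\frac{|x|^2+|y|^2}{\kappa}\\&\le-c\theta|\zeta|^2+C|y-x-\xi|^2/\theta.\end{aligned} \tag{4.8}$$
If $|\xi|\le\delta$ and $Z_1$ is active, then $y\in E$ and $x\in E'$, so (4.8) proves (4.6).

If $|\xi|\le\delta$ and $Z_2$ is active, then $|x|\ge\eta/2$ and $|y-x|\le2\delta$. Moreover,
$$Px+p=(1+\theta)\nabla W_\delta(y)+O(\delta),\qquad P+X=(1+\theta)\nabla^2W_\delta(y).$$
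Lemma 4.5 gives $H(x,Px+p,P+X)\le-\eta^3+C\eta^4$. By (3.1) and $K^2/\kappa\le\delta^3$,
$$\tfrac{1-\chi}2p^\top Mp\le CK^2\Big(|\xi|^2+\frac1{\kappa\eta^2}\Big)\le\tfrac\kappa2|\xi|^2+\eta^4.$$
Combining these bounds with (2.3) and (4.7) completes the proof of (4.6).

*Step 3: smoothing in the exponential variable.* Let $\rho_s$ be a standard even mollifier supported in $s\mathbb B$, and define
$$Z=-\lambda\log\big(e^{-\widehat Z/\lambda}*\rho_s\big)+\text{const},\qquad Z(0)=0.$$
Fix $\zeta$ with $|\zeta|\ge\eta$. Identity (3.4) is algebraic in the value and derivatives of $\Psi$. So (4.6) says that the semiconvex function $\widehat\Psi=e^{-\widehat Z/\lambda}$ satisfies
$$\mathcal A\widehat\Psi-\frac{|B^\top\nabla\widehat\Psi|^2}{2\widehat\Psi}\ge\frac{\eta^4}\lambda\widehat\Psi$$
at almost every point of $x+\xi+s\mathbb B$, with all coefficients frozen at $\zeta$. By Jensen's inequality and (2.1), $\widehat\Psi*\rho_s$ satisfies the same inequality at $x+\xi$. Thus $F[Z](\zeta)\le-\eta^4$.

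For $|y|\le2\eta$, only $Z_1$ enters the convolution, so $\nabla Z(0)=0$ by symmetry. Differentiating twice gives
$$\nabla^2Z(y)=\mathbb E_y[\nabla^2Z_1]-\lambda^{-1}\operatorname{Cov}_y(\nabla Z_1),$$
for the probability density proportional to $\widehat\Psi(\cdot)\rho_s(y-\cdot)$. Hence
$$|\nabla^2Z-\nabla^2Z_1|\le C(s^{2a}+s^2/\lambda)\le C\kappa^{-2}\quad\text{on }2\eta\mathbb B. \tag{4.9}$$
By (4.5) and (4.8), $F[Z]\le-c\theta|\zeta|^2$ for $|\zeta|\le\eta$. The first inequality of the proposition follows.

Since $Ks/\lambda\le1$, the values of $\widehat\Psi$ on a ball of radius $s$ differ by a bounded factor. Derivatives of $Z$ of order $1\le j\le3$ are therefore $O(s^{-j})$. Also $|Z-\widehat Z|\le CKs\le\kappa^{-3}$. This gives the norm bounds and, with (4.9),
$$|Z(y)-\widehat Z(y)|\le|y|^2/\kappa. \tag{4.10}$$

*Step 4: values.* Let $x\in\partial\Omega$. If $|\xi|\le\delta$, then $x+\xi\notin E$, and Lemma 4.5 gives $V_0(x)+\widehat Z(x+\xi)\ge\phi(x)+\eta-C\eta^4$. If $|\xi|\ge\delta$, then $\kappa|\xi|^2\ge\delta^{-5}$ while $\widehat Z\ge-C$. With (4.10), this proves the boundary inequality.

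Let $x\in\Omega$. If $|x|^{2a}\le\theta$, then $x\in E$, and Lemma 4.3 gives $V_0+Z_1\le W+C\theta|x|^2$. Otherwise $\eta\le\theta|x|^2$, so $V_0+Z_2\le(1+\theta)W+2\theta|x|^2$. The last inequality follows from (4.10) and $W\ge c|x|^2$. ∎

**Proposition 4.7.** Let Assumption 2.2 hold and take $W=V^*$. There is a smooth $Y$ on $[-4,4]^n$ with $Y(0)=0$, $\nabla Y(0)=0$, and $\|Y\|_{C^3}\le\kappa^{4/a}$, such that $Y\le\phi-1/\kappa$ on $\partial\Omega$ and
$$H[Y]\ge|x|^2/\kappa,\qquad Y\ge(1-C\theta)V^*\qquad\text{on }\Omega.$$

*Proof.* Put $Y_1=(1-\theta)\underline U$ and $Y_2=(1-\theta)W^\delta-\eta$. Let $\widehat Y=\max\{Y_1,Y_2\}$ on $E$ and $\widehat Y=Y_2$ elsewhere. On $\partial E$ we have $Y_1<0<Y_2$, so $\widehat Y$ is semiconvex. On $3\eta\mathbb B$ we have $Y_2\le C\eta^2-\eta<0\le Y_1$. Define $Y=\widehat Y*\rho_s+\text{const}$, with $Y(0)=0$.

Since $H$ is concave in $(p,X)$, $H[Y_1]\ge\theta q$ on $E'$. Let $x\in\Omega$, $|x|\ge\eta$, and $|y-x|\le s$. For almost every such $y$, the derivatives of the active branch satisfy $H(x,p,X)\ge\eta^3$. For $Y_2$ this is Lemma 4.5. For $Y_1$, moving from $x$ to $y$ changes $H$ by at most $Cs^{2a}$. Jensen's inequality and (2.1) give $H[Y](x)\ge\eta^3$.

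By symmetry $\nabla Y(0)=0$, and $|\nabla^2Y-\nabla^2Y_1|\le C\kappa^{-2}$ on $2\eta\mathbb B$. So (4.5) for $H$ gives $H[Y]\ge c\theta|x|^2$ there. As before, $\|Y\|_{C^3}\le CKs^{-3}$ and $|Y-\widehat Y|\le|y|^2/\kappa$.

On $\partial\Omega$, $\widehat Y\le\phi-\eta+C\eta^4$. If $|x|^{2a}\le\theta$, Lemma 4.3 gives $Y_1\ge V^*-C\theta|x|^2$. Otherwise $Y_2\ge(1-\theta)V^*-2\theta|x|^2$. The remaining claims follow. ∎

### 4.5. Convergence of the Hierarchy

The function $e^{-Z/\lambda}$ has an exponentially large ratio of maximum to minimum, so applying Theorem 2.4 directly would give an exponential degree bound. We approximate its $N$th root instead and factor out a square.

**Proposition 4.8.** There is a $\gamma$, depending only on the problem data, with the following property. For any upper function $W$, small $\theta$, $\kappa$ as in (4.3), and $d\ge\kappa^\gamma$, the Lyapunov constraints have a solution with $V_u\le(1+C\theta)W$.

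*Proof.* Below, the exponent in $\kappa^{O(1)}$ depends only on the data. Constants depending on $W$ are absorbed by taking $\theta$ small.

Take $Z$ from Proposition 4.6. The function $e^{-Z/\kappa}$ has values in $[0.9,1.1]$ and $C^3$ norm $\kappa^{O(1)}$. For any fixed $j$, Theorem 2.6 gives a polynomial $\psi$ of degree $\kappa^{O(1)}$, with $\psi(0)=1$ and $\nabla\psi(0)=0$, such that
$$\widetilde Z=-\kappa\log\psi\quad\text{satisfies}\quad\|\widetilde Z-Z\|_{C^2([-3,3]^n)}\le\kappa^{-j}.$$
Take $j\ge4/a+2$. By (4.5), the first two inequalities of Proposition 4.6 hold for $\widetilde Z$ with half the margins, and the third holds with a larger $C$.

Set $\psi_i=\psi^{2^i}$. Then $\Psi=\psi^N$ and $-\lambda\log\Psi=\widetilde Z$. The expressions required to be SOS in (3.5a) are squares. The two bounds on $\psi_0$ are certified by Theorem 2.4.

The function $p_1=-\psi^2F[\widetilde Z]/\lambda$, with $\psi$ evaluated at $x+\xi$, is a polynomial in $\zeta$. It vanishes at $0$ and is at least $|\zeta|^2$ on $\mathcal X$. Its degree and norm are $\kappa^{O(1)}$, because $\sigma$ is bounded on $[-\sqrt2,\sqrt2]^{2n}$ uniformly in $\kappa$. By (3.4), the left side of (3.5b) equals
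$$\psi^{N-2}\big(p_1+\tfrac12|\psi v+NB^\top\nabla\psi|^2\big).$$
Since $N$ is even, Lemma 2.5 applied to $p_1$ certifies (3.5b).

On $\partial\Omega\times\mathbb B$, the bound $\psi\le1-\widetilde Z/\kappa+\widetilde Z^2/\kappa^2$ gives
$$\kappa(b-\psi)\ge\tfrac12\kappa^{-1/4}-4\kappa^{-1/3}\ge\kappa^{-1}.$$
Thus $b^2-\psi^2\ge\kappa^{-2}$, and Theorem 2.4 applies to this polynomial. Finally,
$$b^N-\psi^N=(b^2-\psi^2)\sum_{i=0}^{N/2-1}b^{2i}\psi^{N-2-2i},$$
and the sum is SOS. This certifies (3.5c). All degrees are $\kappa^{O(1)}$. ∎

**Theorem 4.9.** Let Assumptions 2.1 and 2.2 hold. There is a $\gamma$, depending only on the problem data, such that for every $\epsilon\in(0,1]$ the program (3.5) is feasible for all powers of two $\kappa\ge\kappa_0(\epsilon)$ and all $d\ge\kappa^\gamma$, where $\kappa_0(\epsilon)<\infty$. If $V^*$ is Hölder continuous with exponent $\alpha\in(0,1]$, one may take
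$$\kappa_0(\epsilon)=C\epsilon^{-28(1+1/a)/\alpha},$$
with $a$ from Lemma 4.3. In that case, for fixed problem data, an SDP of size polynomial in $1/\epsilon$ yields a stabilizing controller with $J\le(1+\epsilon)V^*$ on all of $\Omega$.

*Proof.* Apply Proposition 4.8 with $W=V^*$. Approximate the function $Y$ of Proposition 4.7 in the same way, by a polynomial $V_l$ of degree $\kappa^{O(1)}$. This gives $V_l(0)=0$, $H[V_l]\ge|x|^2/(2\kappa)$ and $V_l\ge(1-C\theta)V^*$ on $\Omega$, and $\phi-V_l\ge1/(2\kappa)$ on $\partial\Omega$.

The first expression in (3.5d) equals
$$H[V_l]+\tfrac12\big|R^{1/2}u+R^{-1/2}G^\top\nabla V_l\big|^2.$$
Lemma 2.5 and Theorem 2.4 therefore certify (3.5d). As in Theorem 4.2, it follows that $0\le V_l\le V^*\le C|x|^2$, so $|\tau|\le C|x|^2/\kappa$ on $\Omega$.

Choose $\theta=c\epsilon$ with $c$ small enough that $(1+\epsilon)V_l-V_u\ge\frac\epsilon2V^*$. Since $\psi\ge1-\widetilde Z/\kappa$, the polynomial $p_2=\psi(x)-1-\tau-\tau^2$ satisfies
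$$p_2\ge\frac{(1+\epsilon)V_l-V_u}\kappa-\tau^2\ge\frac{c\epsilon|x|^2}\kappa-\frac{C|x|^4}{\kappa^2}\ge\frac{|x|^2}{\kappa^2}$$
on $\Omega$, and $p_2(0)=0$. The left side of (3.5e) is $p_2+(t+\tau)^2$, so Lemma 2.5 certifies it. Enlarge $\gamma$ to cover these degrees and take $\kappa_0=\delta^{-7}$.

In the Hölder case take $\varpi(t)=Ct^\alpha+t$. Then (4.3) gives $\delta\ge c\theta^{4(1+1/a)/\alpha}$, which proves the bound on $\kappa_0$. The last assertion follows from Theorems 4.1 and 4.2. ∎

## 5. Discontinuous Value Functions

Assumption 2.2 can fail for degenerate systems, for example when a controller can avoid an expensive boundary from arbitrarily nearby. The Lyapunov constraints remain effective in this case. One only has to distinguish touching the boundary from crossing it.

Let $\overline T=\inf\{t:x_t\notin\Omega\}$ and
$$\overline J(x_0,u)=\mathbb E\Big[\int_0^{\overline T}\ell\,dt+\sup\{\phi(x_t):t\le\overline T,\ t<\infty,\ x_t\in\partial\Omega\}\Big],$$
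with $\sup\emptyset=0$. Put $\overline V=\inf_u\overline J$. Then $\overline V\ge V^*$, and $\overline J=J$ for every control with $T=\overline T$ almost surely.

**Theorem 5.1.** Under Assumption 2.1 alone, the Lyapunov constraints are feasible for some $(\kappa,d)$ if and only if $\overline V$ is bounded on $\Omega$. In that case:

1. For every $x_0\in\Omega$, the infimum of $V_u(x_0)$ over all $(\kappa,d)$ and all solutions lies in $[V^*(x_0),\overline V(x_0)]$.
2. For every continuous $\Theta\ge\overline V$ and every $\epsilon>0$, some solution satisfies $V_u\le\Theta+\epsilon|x|^2$ on $\Omega$.

For fixed $(\kappa,d)$, minimizing $V_u(x_0)$ means maximizing $\Psi(x_0)$, which is again an SDP.

*Proof.* If the constraints are feasible, (4.2) also holds with $\overline T$ in place of $T$. Hence $\overline V\le V_u+\max_{\partial\Omega}\phi$.

Conversely, suppose $\overline V$ is bounded. Choose $\Lambda$ exceeding $\sup\overline V$, $\max_{\partial\Omega}\phi$, and, for part 2, $\max\Theta+1$. Let $\mathcal W$ consist of all $W\in C(\Omega)$ with $W\le\Lambda$, $W(0)\ge0$, and $W\ge\phi$ on $\partial\Omega$ that are supersolutions in $\{W<\Lambda\}\cap\Omega^\circ\setminus\{0\}$.

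This class is closed under finite minima, and its members are nonnegative by the argument in Section 4.3. For large $A$ it contains the function $W_0$ equal to $\min\{\overline U_A,\Lambda\}$ on $E$ and to $\Lambda$ elsewhere. Thus $\widehat V=\inf_{W\in\mathcal W}W$ is upper semicontinuous, and $0\le\widehat V\le C|x|^2$. We show that $\widehat V\le\overline V$.

*Step 1: Perron's argument.* Call $z\in\Omega\setminus\{0\}$ *free* if $z\in\Omega^\circ$ or $\widehat V(z)>\phi(z)$. We claim that $H(z,p,X)\ge0$ for every superjet of $\widehat V$, relative to $\Omega$, at a free point.

If not, there are a quadratic $\varphi$ with $\varphi(z)=\widehat V(z)$ and a small closed ball $D\not\ni0$ centered at $z$ such that $H[\varphi]<0$ on $D$, $\varphi>\widehat V$ on $\Omega\cap\partial D$, and $\varphi>\phi$ on $\partial\Omega\cap D$. By compactness, some $W\in\mathcal W$ satisfies $W<\varphi$ on $\Omega\cap\partial D$. For small $\mu>0$, replacing $W$ by $\min\{W,\varphi-\mu\}$ on $D$ gives a member of $\mathcal W$ that is below $\widehat V$ at $z$. This is a contradiction.

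*Step 2: regularization.* For large $K$ define
$$\widehat V^K(y)=\max_{z\in\Omega}\{\widehat V(z)-K|y-z|^2\},$$
$$\phi_K(y)=\sup\{\phi(z):z\in\partial\Omega,\ K|y-z|^2\le\Lambda\},$$
again with $\sup\emptyset=0$. The set $O_K=\{\widehat V^K>\phi_K\}$ is open. For $y\in O_K$, every maximizer $z$ satisfies $K|y-z|^2\le\Lambda$ and $\widehat V(z)>\phi_K(y)\ge0$, so it is free.

Let $r_K(y)$ be the largest value of $|y-z|+K|y-z|^2$ over the maximizers. This function is upper semicontinuous, and bounded on $O_K$ uniformly in $K$. For $y\in\Omega$, upper semicontinuity of $\widehat V$ gives $r_K(y)\to0$ and $\widehat V^K(y)\to\widehat V(y)$ as $K\to\infty$.

Apply Lemma 4.4 to $-\widehat V$ and use Step 1. For almost every $y\in O_K$, all $u$, and $|x-y|\le s\le1$, we obtain
$$\begin{aligned}\ell(x,u)&+(f(x)+G(x)u)^\top\nabla\widehat V^K(y)+\tfrac12\operatorname{Tr}\big(\Sigma(x)\nabla^2\widehat V^K(y)\big)\\&\ge-C(1+|u|)\big(r_K(y)+s+Ks^2\big).\end{aligned} \tag{5.1}$$

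*Step 3: comparison with a control.* Fix a control with $\overline J(x_0,u)<\infty$ and a time $t$. Let $T'>\overline T$ be the first time at which $\int_{\overline T}^{\,\cdot}(1+|u|^2)$ reaches $1$ or $|x|$ reaches $2$, with $T'=\infty$ if $\overline T=\infty$. Let $T_K$ be the exit time from $O_K$, and put $S_K=T_K\wedge T'\wedge t$.

Mollify (5.1) in $y$, use (2.1), and apply Itô's formula up to the exit from a relatively compact open subset of $O_K$. Let $s\to0$ and then exhaust $O_K$. This gives
$$\widehat V(x_0)\le\widehat V^K(x_0)\le\mathbb E\Big[\int_0^{S_K}\big(\ell+C(1+|u|)r_K(x)\big)dt'+\widehat V^K(x_{S_K})\Big],$$
which is trivial if $x_0\notin O_K$. The integrand is dominated by $C(1+|u|^2)$, whose integral up to $T'\wedge t$ has finite mean. Also $\widehat V^K\le\Lambda$.

Since $O_K$ lies within $\sqrt{\Lambda/K}$ of $\Omega$, we have $\limsup_KT_K\le\overline T$. The upper limit of the integral is therefore at most $\int_0^{\overline T}\ell$. There are two cases for the terminal term.

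- Along indices with $S_K=T_K$, it is at most $\phi_K(x_{T_K})$, whose upper limit is at most the supremum appearing in $\overline J$.
- If $S_K<T_K$ for infinitely many $K$, then $S_K=t\le\overline T$ for those indices, and the terminal term tends to $\widehat V(x_t)\le Cq(x_t)$.

The reverse Fatou lemma gives
$$\widehat V(x_0)\le\overline J(x_0,u)+C\,\mathbb E[q(x_t)1_{t\le\overline T}].$$
The last term is integrable in $t$, so its lower limit is zero. Hence $\widehat V\le\overline V$.

*Step 4: conclusion.* By compactness, some member of $\mathcal W$ is below $\Lambda$ everywhere. It is an upper function, so Proposition 4.8 gives feasibility. Taking its minimum with a member nearly attaining $\widehat V(x_0)$ gives the upper bound in part 1. The lower bound is Theorem 4.2.

For part 2, compactness gives, for each $\mu\in(0,1)$, an upper function $W\le\min\{\Theta+\mu,W_0\}$. Letting $\mu\to0$ in Lemma 4.3(3) shows that $\Theta\ge\underline U$ on $E$. Hence $W\le\overline U_A\le\Theta+C|x|^{2+2a}$ on $E$, with $C$ independent of $\mu$. For small $\mu$ we obtain $W\le\Theta+\frac\epsilon2|x|^2$ on $\Omega$. Since $W\le C|x|^2$, Proposition 4.8 completes the proof. ∎

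At a given initial state, the gap between $V^*$ and $\overline V$ closes under almost every small shrinking of the domain. Let $\Omega_r=\{g_i\ge r\ \forall i\}$, and use the subscript $r$ for the associated quantities. The standing assumptions persist for $0\le r\le r_0$ if $r_0$ is small.

**Corollary 5.2.** Suppose $V^*$ is bounded on $\Omega$, and let $x_0\in\Omega_{r_0}$. For all but countably many $r\in(0,r_0)$, the infimum of $V_u(x_0)$ over the Lyapunov constraints for $\Omega_r$ equals $V_r^*(x_0)$.

*Proof.* For $r>0$ we have $\overline T_r\le T$, so $\overline V_r$ is bounded. Take a control with $J_r(x_0,u)<\infty$. Before $T_r$, the drift and quadratic variation rate of $|x_t|^2$ are bounded by $C\ell$. Thus $|x_t|^2$ converges on $\{T_r=\infty\}$, necessarily to $0$. Such paths miss $\partial\Omega_{r'}$ when $r'>r$ is close enough to $r$.

On $\{T_r<\infty\}$, we have $T_{r'}\le\overline T_{r'}\le T_r$ and $T_{r'}\to T_r$ as $r'\downarrow r$. Dominated convergence yields
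$$\limsup_{r'\downarrow r}\overline V_{r'}(x_0)\le V_r^*(x_0)\le\overline V_r(x_0).$$
A real function exceeds its right upper limit at no more than countably many points. At every other $r$, Theorem 5.1(1) gives the claim. ∎

## 6. Examples

### 6.1. An Unstable Plant That Needs the Dither

Consider
$$\dot x=x+u,\qquad\Omega=[-1,1],\qquad\ell=\tfrac32x^2+\tfrac12u^2,\qquad\phi=\tfrac12. \tag{6.1}$$
The identities
$$\ell+3x\dot x=\tfrac12(u+3x)^2,\qquad\ell-x\dot x=\tfrac12(u-x)^2 \tag{6.2}$$
show that $V^*(x)=\min\{\frac32x^2,\,1-\frac12x^2\}$, whose maximum is $\frac34$. Here $H=\frac12(3x-p)(p+x)$, and $V^*$ is a Lipschitz viscosity solution. Theorem 4.9 applies with $P=3$ and $\alpha=1$, so dithered controllers achieve every ratio $1+\epsilon$.

**Proposition 6.1.** Consider a deterministic controller $u=k(x,w)$, $\dot w=h(x,w)$, with $k,h$ locally Lipschitz, $w_0$ continuous in $x_0$, and solutions defined until exit. For (6.1), no such controller achieves $J\le\frac54V^*$ on all of $\Omega$.

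*Proof.* Suppose one does, so that every trajectory costs at most $\frac{15}{16}$. Let $I_-$ and $I_+$ be the sets of $x_0\in(0,1)$ whose trajectories enter $\{x<0.1\}$ and $\{x>0.9\}$, respectively, before exit. Both are nonempty, and both are open by continuous dependence. They cover $(0,1)$, because remaining in $[0.1,0.9]$ has infinite cost.

By (6.2), moving from $0.9$ to $0.1$ costs at least $1.2$. Moving from $0.1$ to $0.9$ and then continuing costs at least $0.4+V^*(0.9)=0.995$. Hence $I_-$ and $I_+$ are disjoint, contradicting the connectedness of $(0,1)$. ∎

### 6.2. Linearly Solvable Plants

The program of [18] requires a polynomial $\Psi_l$ with $\Psi_l(0)=1$ that is coordinatewise nonincreasing away from $0$ and satisfies
$$f^\top\nabla\Psi_l+\tfrac12\operatorname{Tr}(\Sigma\nabla^2\Psi_l)\ge q\Psi_l/\lambda,$$
where $\lambda$ is the constant in the matching identity.

**Proposition 6.2.** Suppose $0\in\Omega^\circ$, $f(0)=0$, $B(0)=0$, $q(0)=0$, and $q\ge c|x|^2$. If such a $\Psi_l$ exists, then the uncontrolled linearization is mean-square stable.

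*Proof.* The origin is a local maximum of $\Psi_l$, so $P_1=-\nabla^2\Psi_l(0)\succeq0$. The quadratic terms of the inequality give
$$A_0^\top P_1+P_1A_0+\sum_{i\ge1}A_i^\top P_1A_i\preceq-Q/\lambda\prec0.$$
The quadratic form on the left is nonnegative on $\ker P_1$, so $P_1\succ0$. This is the Lyapunov inequality for mean-square stability. ∎

In this setting, therefore, Assumption 2.1(3) holds whenever the earlier program is feasible, and it also admits unstable equilibria that the earlier program cannot handle. The unstable scalar example of [18] has additive noise and is stopped at the origin, so it lies outside the standing assumption $B(0)=0$ of both papers.

## 7. Conclusion

A dither inside the controller can take the place of the matching identity between noise and control. Under Assumption 2.1, one SDP then certifies stability and a cost within a factor $1+\epsilon$ of the optimum at every state. The hierarchy converges when the value function is a continuous viscosity solution, and does so at a polynomial rate when that solution is Hölder continuous.

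The exponents obtained here are large, and no claim is made about numerical performance. In particular, $\Psi$ has a large dynamic range, so an implementation would need careful scaling. Sharper degree bounds remain open, as does the treatment of equilibria whose linearization is not stabilizable.
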